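# Conditional Independence Testing with Unlabeled Data That Share Only the Noise Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization tests of conditional independence (CI) often borrow the law of $X|Z$ from unlabeled data, and their guarantees require the labeled and unlabeled regression functions to nearly coincide. We determine what can be tested when these functions are unrelated. We assume that $X=f(Z)+\epsilon$ with $\epsilon$ independent of $Z$, and that an unlabeled population has the same unknown noise law $Q$. The regression in that population must be fitted with a known bound $r$ on its mean squared error.

We construct a test with finite-sample level for every $f$, every $Q$ and every law of $(Y,Z)$. It is consistent against every fixed alternative in this model when both sample sizes grow and $r\to0$. Our main theorem gives the exact local power envelope for every noise law. It holds when $Z$ is atomless, $r=o(n^{-1/2})$, and the ratio of the unlabeled size $N$ to the labeled size $n$ has a limit in $(0,\infty]$. The envelope is determined by a penalized distance from the score to a cone generated by Lévy processes.

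In a partially linear model with Gaussian outcome errors and finite-variance $Q$, effects of order $n^{-1/2}$ are then detectable if and only if $Q$ is not Gaussian. The efficiency relative to knowing $X|Z$ is $1$ for uniform noise. For Laplace noise it is $1/4$ when $N\gg n$ and $0$ when $N\ll n$.

## 1 Introduction

Let $X$ and $Y$ be real random variables and let $Z\in\mathbb R^p$. From $n$ independent observations, we wish to test
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
This question arises whenever one selects variables or draws an edge in a graphical model. For continuous $Z$ it cannot be answered without side information: a test that keeps its level over the whole null has no power above that level (Shah and Peters, 2020). Unlabeled data, in which $Y$ is missing, are a common source of such information. This article computes their value when they come from a different population.

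### 1.1 Idealized Transfer

The conditional randomization test (CRT) of Candès et al. (2018) compares a statistic with its values on copies of $X$ drawn from the law of $X|Z$. Its level is exact when that law is known. When the law is estimated, the excess type-I error is at most the total variation distance between the true and fitted laws of the whole sample (Berrett et al., 2020). A sufficiently large unlabeled sample from the target population can make this distance small.

### 1.2 Transfer in Reality

Unlabeled data usually come from other cohorts. Zhang, Chen and Leng (2026) address this with CRT\*. They model $X|Z$ in each cohort by a sparse linear regression, with cohort-specific coefficients and a common noise distribution. They transfer the coefficients by the Trans-Lasso and the noise by a smoothed residual bootstrap.

Their sufficient conditions for validity are an $\ell_1$ difference of order $o(1/n)$ between the coefficient vectors, and $N\gg n^2s\log p$ unlabeled observations, where $s$ is the sparsity. The permitted heterogeneity is therefore far smaller than the labeled sample could detect.

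### 1.3 The Noise-Transfer Test

**The problem.** Of the two objects that CRT\* transfers, only the noise law is assumed to be shared exactly. This suggests a question: *if the regression functions of the cohorts are unrelated, what is the shared noise worth for CI testing?*

**The answer.** Under $H_0$, the law of $X$ given $(Y,Z)$ is a translate of the noise law, whatever the regression function is. The *noise-transfer test* (NTT) rejects when no translates of the unlabeled residuals can account for a chosen statistic. Our results are as follows, under conditions (A1) and (A2) of Section 2.

- *Validity.* NTT has finite-sample level with no restriction on the regression of $X$ or of $Y$ on $Z$ (Theorem 1).
- *Consistency.* One sequence of such tests detects every fixed alternative in the model, provided $N\to\infty$ and the unlabeled error bound vanishes. Without unlabeled data, no alternative with atomless $Z$ is detectable (Theorem 2).
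- *Exact local power.* For every noise law and every differentiable path of alternatives, we find the best limiting power as a function of $\tau=\lim N/n>0$. This needs atomless $Z$ and an unlabeled mean squared error of order $o(n^{-1/2})$. It needs no density, moments or tail conditions on the noise (Theorem 3).
- *The Gaussian exception.* In a partially linear model with Gaussian outcome errors, the resulting efficiency is positive for every non-Gaussian noise law of finite variance. Given adequate pilot fits, a test that does not know the noise law comes arbitrarily close to it (Theorem 4).

Table 1 lists some efficiencies. The gain in robustness has a price: CRT\* permits any test statistic, whereas NTT uses a particular family and its efficiency can be below one. Theorem 3 shows that no test with the same robustness loses less.

| Noise law | $0<\tau<\infty$ | $\tau=\infty$ |
|---|---|---|
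| Gaussian | $0$ | $0$ |
| Any other law with finite positive variance | positive | positive |
| Laplace | at least $\tau/(4+4\tau)$ | $1/4$ |
| Uniform or triangular | $1$ | $1$ |

*Table 1. Best efficiency of a valid test in the partially linear model (4), relative to a test that knows the law of $X|Z$.*

### 1.4 Related Work

Unlabeled data are used for randomization tests by Berrett et al. (2020) and Li and Liu (2023). Heterogeneous sources are treated by Zhang, Chen and Leng (2026) and, through diffusion models, by Yang et al. (2026). Both of the latter guarantees require the source and target conditional laws to approach each other.

The closest work on non-Gaussian noise concerns estimation. Its use for identification goes back to Reiersøl (1950). Mackey, Syrgkanis and Zadik (2018) showed that it permits second-order orthogonal moments in partially linear models. Jin, Mackey and Syrgkanis (2025) obtained arbitrarily high orders from cumulants, and proved a barrier for Gaussian noise even when its law is known. Their upper bounds are rates that depend on the accuracy of the nuisance estimates. Here the level does not depend on any fit in the target population, and the power bound is exact. Proposition 2 adapts their idea of high-order insensitivity to this setting.

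Several tools are borrowed. Bonhomme (2012) removes latent effects through moment equalities, and we use inequalities for the same purpose. Minimizing a statistic over hidden biases is familiar from sensitivity analysis (Rosenbaum, 2002). Lemma S.2 is a version of the hardness arguments of Shah and Peters (2020) and Kim et al. (2022). Information bounds over tangent cones appear in van der Vaart (1989). The link between maximum principles and Lévy generators is classical (Courrège, 1965), as is the contraction of Fisher information under convolution (Blachman, 1965). We combine the last two ideas to identify the relevant cone for an arbitrary noise law.

Section 2 presents the test and the theorems. Section 3 treats specific noise laws and the CRT\* model, and Section 4 concludes. All proofs are in the Supplementary Materials that follow the references.

## 2 NTT: Noise-Transfer Test

Write $V=(Y,Z)$. We impose two conditions.

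**(A1)** The labeled observations $(X_i,Y_i,Z_i)_{i=1}^n$ are i.i.d., and $X=f(Z)+\epsilon$ with $\epsilon\sim Q$ independent of $Z$.

**(A2)** Independently of them, we observe i.i.d. residuals $e_l=\epsilon_l'+D_l$, $l=1,\dots,N$. Here $\epsilon'_l\sim Q$ is independent of $D_l$, and $\mathbb ED_l^2\le r$ for a known $r$.

Condition (A2) holds if an unlabeled population satisfies $X'=f'(Z')+\epsilon'$, with $\epsilon'\sim Q$ independent of $Z'$, and the $e_l$ are held-out residuals from a fit of $f'$ with mean squared error at most $r$. Nothing connects $f'$ with $f$, or $Z'$ with $Z$. If the error bound fails with probability $\delta$, then $\delta$ is added to the level.

Fix $\alpha\in(0,1/2)$. A test is **valid** if it rejects with probability at most $\alpha$ whenever (A1), (A2) and $H_0$ hold. This must be so for every measurable $f$, every law of $V$, and every probability law $Q$, centered or not.

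Let $\varphi$ be the characteristic function of $Q$. Let $\Phi$ be the standard normal distribution function and $z_a=\Phi^{-1}(a)$. Norms and inner products are those of $L^2(Q)$, and $L_0^2(Q)$ is its mean-zero subspace. A *trigonometric polynomial* always means a real finite sum $\chi(x)=\sum_\omega a_\omega e^{i\omega x}$ with dyadic rational frequencies. Such a function is periodic. We put
$$\chi^Q(u)=\int\chi(x+u)\,dQ(x).$$

### 2.1 NTT with Unlabeled Residuals

**Step 1: Choice of probe.** A *probe* is a measurable function $\psi(x;v)$ that is a trigonometric polynomial in $x$ for each $v$, with $|\psi|\le A$ and $|\partial_x^2\psi|\le A'$. It may be chosen from pilot data independent of both samples.

**Step 2: Labeled scores.** Compute $\xi_i=\psi(X_i;V_i)$.

**Step 3: Shifted unlabeled scores.** For a vector $u\in\mathbb R^n$ of candidate regression values, compute
$$\zeta_l(u)=\frac1n\sum_{i=1}^n\psi(u_i+e_l;V_i),\qquad \mathrm{se}(u)^2=\frac1{n^2}\sum_{i=1}^n\xi_i^2+\frac1{N^2}\sum_{l=1}^N\zeta_l(u)^2 .$$
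Let $\bar\xi$ and $\bar\zeta(u)$ be the two sample means. Thus $\bar\zeta(u)$ is the residual-bootstrap expectation of $\bar\xi$ when the fitted values are $u$.

**Step 4: Decision.** Put
$$m=n\wedge N,\quad \gamma=\frac{\alpha}{2\sqrt m},\quad z_*=z_{1-\alpha+\gamma},\quad \kappa=\frac{z_*}{\sqrt\gamma}+\frac{2}{\Phi'(z_*+1)\sqrt{\alpha-\gamma}} .$$
With $T(u)=\bar\xi-\bar\zeta(u)-z_*\,\mathrm{se}(u)$, reject $H_0$ if
$$\inf_{u\in\mathbb R^n}T(u)>\frac{\kappa A}{m}+\frac{A'r}{2}.\tag{1}$$
For fixed $A$ and $A'$, the right side is $O(m^{-3/4}+r)$.

### 2.2 NTT Controls Type-I Error

**Theorem 1.** *For all $n,N\ge1$ and every probe, NTT is valid.*

A poor pilot fit in the labeled population can therefore reduce power, but it cannot raise the level. The next result shows that this strong form of validity is compatible with power, and that the unlabeled data are the reason.

**Theorem 2.**

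*(i) If $N=0$, every valid test has power at most $\alpha$ against every law with atomless $Z$.*

*(ii) Fix $p$, assume (A2), and let $N\to\infty$ and $r\to0$ as $n\to\infty$. There is one sequence of valid tests whose power tends to one against every fixed law satisfying (A1) and $H_1$. It applies NTT to half of each sample, with a probe learned from the other halves.*

Part (i) is the Shah–Peters phenomenon in our model. Part (ii) holds for all noise laws, including the Gaussian.

### 2.3 NTT Attains the Optimal Local Power

A rough function of $Z$ can act as a hidden random shift of $X$ that depends on $Y$. Local power is governed by the directions in which small random shifts can move $Q$.

A *Lévy exponent* is a continuous function $\Psi$ with $\Psi(0)=0$ such that, for each $\theta\ge0$, $e^{\theta\Psi}$ is the characteristic function of a law $\mu_\theta$. Define the **Lévy cone**
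$$\mathcal C_Q=\Big\{h\in L_0^2(Q):\ \int e^{i\omega x}h(x)\,dQ(x)=\Psi(\omega)\varphi(\omega)\ \text{ on }\mathbb R\text{ for some Lévy exponent }\Psi\Big\}.$$

Let $P_0$ satisfy (A1) and $H_0$, with noise law $Q$, regression function $f_0$ and atomless $Z$. Let $(P_\theta)_{\theta\ge0}$ be a path that is differentiable in quadratic mean (DQM) with score $\dot\ell$:
$$\int\Big(\sqrt{dP_\theta}-\sqrt{dP_0}-\tfrac\theta2\,\dot\ell\,\sqrt{dP_0}\Big)^2=o(\theta^2)\qquad(\theta\downarrow0).$$
Regard $\dot\ell$ as a function of $(X-f_0(Z),V)$, and put $S_V=\dot\ell(\cdot,V)-\mathbb E_0(\dot\ell\mid V)\in L_0^2(Q)$. For $\tau\in[0,\infty]$, define
$$\Delta_\tau^2=\inf_{k\in L_0^2(Q)}\Big\{\mathbb E_0\,\mathrm{dist}^2(S_V-k,\ \mathcal C_Q)+\tau\|k\|^2\Big\}.\tag{2}$$
When $\tau=\infty$, only $k=0$ is allowed and the penalty is zero.

**Theorem 3.** *Let $Q$ be any probability law on $\mathbb R$. Draw the labeled sample from $P_{1/\sqrt n}$, assume (A2), and let $N/n\to\tau\in[0,\infty]$.*

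*(i) Every sequence of valid tests satisfies*
$$\limsup_{n\to\infty}\mathbb P(\text{reject})\le\Phi(\Delta_\tau-z_{1-\alpha}).$$

*(ii) If $\tau>0$, $\Delta_\tau>0$ and $r=o(n^{-1/2})$, then the power of NTT converges to this bound for a suitable sequence of probes. The probes may depend on the alternative.*

Formula (2) describes the cheapest way for the null to imitate the alternative. Hidden shifts move the conditional law within $\mathcal C_Q$ at no cost, separately for each value of $V$. A change $k$ in the noise law is common to all values of $V$, and the unlabeled data charge $\tau\|k\|^2$ for it.

The triangle and Cauchy–Schwarz inequalities give
$$\frac{\tau}{1+\tau}\,\Delta_\infty^2\le\Delta_\tau^2\le\Delta_\infty^2\qquad(0<\tau<\infty).\tag{3}$$
Hence $n$ unlabeled residuals already yield at least half of the information available from knowing $Q$.

### 2.4 NTT Adapts to the Noise Law

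We now take the partially linear alternatives of Zhang, Chen and Leng (2026), with Gaussian outcome errors:
$$Y=cX+\bar g(Z)+\epsilon_y,\qquad \epsilon_y\sim\mathcal N(0,\sigma^2)\ \text{ independent of }(X,Z).\tag{4}$$
Whenever we use (4), we assume (A1) and (A2), with $\sigma>0$ fixed and $Q$ fixed with mean zero and variance $\tilde\sigma^2\in(0,\infty)$. The dimension $p$, the functions $f$ and $\bar g$, and the atomless law of $Z$ may change with $n$.

Put $g=\bar g+cf$ and $\iota(x)=x$, and let $G\sim\mathcal N(0,1)$. Define
$$\mathcal E_\tau(Q)=\tilde\sigma^{-2}\inf_{k\in L^2_0(Q)}\Big\{\mathbb E\,\mathrm{dist}^2(G\iota-k,\ \mathcal C_Q)+\tau\|k\|^2\Big\}.$$
At $c=t/\sqrt n$, the best one-sided test that knows the law of $X|Z$ has limiting power $\Phi(t\tilde\sigma/\sigma-z_{1-\alpha})$. Theorem 4 identifies $\mathcal E_\tau(Q)$ as the efficiency relative to that test.

**A data-driven probe.** Let $\hat f,\hat g,\hat\sigma$ be pilot estimates. We condition on them and treat them as nonrandom. Fix a power of two $L$. Let $\mathcal T_L$ be the set of trigonometric polynomials with frequencies in $L^{-1}\mathbb Z\cap[-L,L]$ and $\sum|a_\omega|\le L$. Cut $\mathbb R$ into intervals $I_1,\dots,I_L$ of equal standard normal probability, and put $G_j=\mathbb E(G\mid G\in I_j)$.

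Set aside $N_0=\lceil n^{3/4}\rceil$ further unlabeled residuals, and write $\widehat{\mathbb E}$ for their average. Put $\eta_n=n^{-1/4}(r+N_0^{-1})^{1/2}$. Choose $\chi_1,\dots,\chi_L\in\mathcal T_L$ to maximize the concave quadratic
$$\widehat{\mathbb E}\Big[\frac1L\sum_j\big\{2G_j\,e\,\chi_j(e)-\chi_j(e)^2\big\}-\frac nN\Big\{\frac1L\sum_j\chi_j(e)\Big\}^2\Big]\tag{5}$$
subject to the linear constraints
$$\widehat{\mathbb E}\chi_j(e)=0,\qquad \widehat{\mathbb E}\chi_j(e+u)\le\eta_n-L^{-4}u^2\quad\text{for }|u|\le\pi L .$$
Let $\mathrm{NTT}_L$ use the probe $\psi(x;y,z)=\chi_j(x-\hat f(z))$ when $y-\hat g(z)\in\hat\sigma I_j$. If the program is infeasible, it does not reject. This test uses neither $Q$ nor $t$, and it is valid by Theorem 1.

**Theorem 4.** *Consider model (4) with $c=t/\sqrt n$, $t>0$ and $N/n\to\tau\in[0,\infty]$.*

*(i) Every sequence of valid tests has limiting upper power at most*
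$$\Phi\Big(\frac{t\tilde\sigma}{\sigma}\sqrt{\mathcal E_\tau(Q)}-z_{1-\alpha}\Big).\tag{6}$$

*(ii) If $\tau>0$, then $\mathcal E_\tau(Q)>0$ if and only if $Q$ is not Gaussian.*

*(iii) Let $\tau>0$ and let $Q$ be non-Gaussian. Suppose that*
$$r+\mathbb E\{\hat f(Z)-f(Z)\}^2=o(n^{-1/2}),\qquad \hat g(Z)-g(Z)=o_{\mathbb P}(1),\qquad \hat\sigma\to\sigma .$$
*Then $\lim_{L\to\infty}\liminf_{n\to\infty}\mathbb P(\mathrm{NTT}_L\text{ rejects})$ equals (6).*

The conditions on $\hat f$, $\hat g$ and $\hat\sigma$ affect only the power.

## 3 Examples and Consequences

### 3.1 Specific Noise Laws

Let $I(Q)$ be the Fisher information for location. It is infinite if $Q$ has no absolutely continuous density.

**Proposition 1.** *Consider model (4) with $N/n\to\tau$.*

*(a) For Laplace noise, $\mathcal E_\infty(Q)=1/4$ and $\mathcal E_0(Q)=0$.*

*(b) For every $Q$ and $\tau$, $\mathcal E_\tau(Q)\le1-1/\{\tilde\sigma^2I(Q)\}$. Equality holds if $Q$ is symmetric with bounded support.*

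*(c) For Gaussian noise, no valid test has limiting power above $\alpha$ when $c=o(n^{-1/4})$. If $c\to0$, $n^{1/4}c\to\infty$, $\tau>0$ and $r=O(n^{-1/2})$, then NTT with a probe depending on the alternative has power tending to one.*

By (a), (3) and Theorem 4, an unlabeled sample of order $n$ is necessary for local power under Laplace noise. It is also sufficient when the fits are accurate.

### 3.2 Slow Pilot Fits

The parametric detection rate survives much cruder pilots than Theorem 4(iii) allows.

**Proposition 2.** *Consider model (4) with non-Gaussian $Q$, $N/n\to\tau>0$ and $r=O(n^{-1/2})$. Fix an integer $d\ge1$, and suppose that*
$$\mathbb E\min\{1,|\hat f(Z)-f(Z)|^{2d}\}=O(n^{-1/2}),\qquad \hat g(Z)-g(Z)=O_{\mathbb P}(1).$$
*There is a probe, depending only on $Q,d,\hat f,\hat g$, for which NTT has power tending to one whenever $c\to0$ and $\sqrt n\,c\to\infty$.*

### 3.3 The CRT\* Model

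Suppose the cohorts follow sparse linear models with common sub-Gaussian noise and Gaussian designs whose covariance eigenvalues are bounded away from zero and infinity. A suitably tuned Lasso with $M\gg s\log p$ observations has mean squared prediction error $O_{\mathbb P}(s\log p/M)$ (Bickel et al., 2009; Raskutti et al., 2010).

Fit one unlabeled cohort of sparsity $s'$ on $N_1\gg\sqrt n\,s'\log p$ observations, and choose $s'\log p/N_1\ll r\ll n^{-1/2}$. Then NTT has level $\alpha+o(1)$, however much the coefficient vectors differ. The power results need a further $N\asymp n$ unlabeled residuals.

If the labeled sparsity satisfies $s\log p=o(\sqrt n)$, a Lasso on $o(n)$ labeled observations supplies the $\hat f$ of Theorem 4(iii). If only $s\log p\le n^{1-a}$ for some $a>0$, a Lasso on half of them supplies the $\hat f$ of Proposition 2, with $d>1/(2a)$. This uses the fact that its prediction error is Gaussian given the training data.

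## 4 Conclusion

Unlabeled data make conditional independence testable even when they say nothing about the target regression function. Their local value is given by (2) for every noise law. In the partially linear model (4), Gaussian noise is the only case in which the parametric rate is lost.

The results rely on additive independent noise, a shared noise law, and a known error bound for the unlabeled fit. The upper bounds on power use unrestricted null regression functions, so they need not apply if sparsity or smoothness is trusted in the target population. We have not optimized the constant $\kappa$ or studied the cost of computing (1), and we report no numerical experiments.

## References

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B* 82.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

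Blachman, N. (1965). The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* 11.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Courrège, P. (1965). Sur la forme intégro-différentielle des opérateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. *Séminaire Brelot–Choquet–Deny* 10.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50.

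Li, S. and Liu, M. (2023). Maxway CRT: improving the robustness of the model-X inference. *J. R. Stat. Soc. B* 85.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Trans. Inform. Theory* 52.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

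Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* 82.

van der Vaart, A. W. (1989). On the asymptotic information bound. *Ann. Statist.* 17.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Yang, Y. et al. (2026). Domain-adapted diffusion models for conditional independence testing. arXiv:2609.33490.

Zhang, Y., Chen, Z. and Leng, C. (2026). CRT\*: Conditional randomization testing with heterogeneous external and unlabeled data. arXiv:2607.17859.

# Supplementary Materials

## S.1 Proof of Theorem 1

**Lemma S.1.** *Let $W_i$ be finitely many independent variables with $|W_i|\le B$ and $\sum\mathbb EW_i\le\mu$. With $z_*$ and $\kappa$ as in Step 4,*
$$\mathbb P\Big\{\sum W_i-z_*\Big(\sum W_i^2\Big)^{1/2}>\mu+\kappa B\Big\}\le\alpha .$$

*Proof.* Let $v=\sum\mathrm{Var}(W_i)$ and $w=\sum\mathbb EW_i^2\ge v$. The claim is trivial if $v=0$. We have $\mathrm{Var}(\sum W_i^2)\le B^2w$ and $|\sqrt x-\sqrt w|\le|x-w|/\sqrt w$. By Chebyshev's inequality, $(\sum W_i^2)^{1/2}\ge\sqrt v-B/\sqrt\gamma$ with probability at least $1-\gamma$.

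Put $x_0=\Phi'(z_*+1)/2$ and $\kappa_0=1/(x_0\sqrt{\alpha-\gamma})$. It remains to show that
$$\mathbb P\Big\{\sum(W_i-\mathbb EW_i)>z_*\sqrt v+\kappa_0B\Big\}\le\alpha-\gamma .$$
Let $x=B/\sqrt v$. If $x>x_0$, Chebyshev's inequality gives the bound $(\kappa_0x)^{-2}\le\alpha-\gamma$.

If $x\le x_0$, use the Berry–Esseen inequality for independent summands, whose constant is below one (Shevtsova, 2010). The third absolute central moments sum to at most $2Bv$, and $\kappa_0\ge1/x_0$. So the probability is at most
$$1-\Phi(z_*+x/x_0)+2x\le\alpha-\gamma-(x/x_0)\Phi'(z_*+1)+2x=\alpha-\gamma.\qquad\square$$

*Proof of Theorem 1.* Under (A1) and $H_0$, $\epsilon$ is independent of $V$. Condition on the probe and on $V_1,\dots,V_n$, and put $\chi_i=\psi(\cdot;V_i)$. Let $u_i^*$ maximize the periodic function $\chi_i^Q$. Then
$$\mathbb E\xi_i=\chi_i^Q(f(Z_i))\le\chi_i^Q(u_i^*).$$
The derivative of $\chi_i^Q$ vanishes at $u_i^*$, so
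$$\mathbb E\chi_i(u_i^*+e_l)=\mathbb E\chi_i^Q(u_i^*+D_l)\ge\chi_i^Q(u_i^*)-A'r/2 .$$
The $n+N$ variables $\xi_i/n$ and $-\zeta_l(u^*)/N$ are independent and bounded by $A/m$. Their means sum to at most $A'r/2$. Rejection requires $T(u^*)>\kappa A/m+A'r/2$, which has probability at most $\alpha$ by Lemma S.1. $\square$

## S.2 Proof of Theorem 2

**Lemma S.2 (hidden shifts).** *Let $(U,Y,Z)$ have any law with atomless $Z$, and let $\epsilon\sim Q'$ be independent of it. Suppose the labeled data are i.i.d. copies of $(U+\epsilon,Y,Z)$, and (A2) holds with noise law $Q'$. Then every valid test rejects with probability at most $\alpha$.*

*Proof.* Let $F(z,\cdot)$ be the conditional quantile function of $U$ given $Z=z$. Let $K(\cdot\mid z,u)$ be the conditional law of $Y$ given $(Z,U)=(z,u)$. Partition $\mathbb R^p$ into $M$ cells of equal probability, and attach an independent uniform variable $W_b$ to each cell $b$. Put $f(z)=F(z,W_b)$ for $z$ in cell $b$.

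Draw $Z$ from its given law, draw $Y$ from $K(\cdot\mid Z,f(Z))$, and set $X=f(Z)+\epsilon$. For each value of $(W_b)$, this law satisfies (A1) and $H_0$.

Now average over $(W_b)$. Given values $Z_1,\dots,Z_n$ in distinct cells, the sample has exactly the conditional law specified in the lemma. Two of these values share a cell with probability at most $n^2/M$. The rejection probability is therefore at most $\alpha+n^2/M$. Let $M\to\infty$. $\square$

*Proof of (i).* Apply the lemma with $U=X$ and with $Q'$ the point mass at zero.

*Proof of (ii).* Enumerate the positive dyadic rationals as $\omega_1,\omega_2,\dots$, and let $m_j(V)=\mathbb E(e^{i\omega_jX}\mid V)$. By (A1), $|\mathbb E(m_j\mid Z)|=|\varphi(\omega_j)|$. Thus
$$\mathbb E|m_j|^2=|\varphi(\omega_j)|^2+\mathbb E|m_j-\mathbb E(m_j\mid Z)|^2 .$$
If the last term vanished for all $j$, the conditional laws of $X$ given $V$ and given $Z$ would agree. Under $H_1$ we therefore have
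$$\Gamma:=\sum_jb_j\,\mathbb E\big(|m_j|-|\varphi(\omega_j)|\big)_+^2>0,\qquad\text{where } b_j=\frac{2^{-j}}{1+\omega_j^2}.$$

From the first half of the labeled sample, form moving-window regression estimates $\hat m_j$ with bandwidth $n^{-1/(p+2)}$. They satisfy $|\hat m_j|\le1$ and $\mathbb E|\hat m_j(V)-m_j(V)|^2\to0$ under every law (Devroye and Wagner, 1980). Let $\tilde\varphi$ and $\hat\varphi$ be the empirical characteristic functions of the first and second halves of the residuals. Both converge pointwise in probability to $\varphi$.

Put $w_j=(|\hat m_j|-|\tilde\varphi(\omega_j)|)_+$. On the second halves, use the probe
$$\psi(x;v)=\sum_{j\le n}b_jw_j(v)\cos\{\omega_jx-\arg\hat m_j(v)\},$$
for which $A=A'=1$ is admissible. For every $u$,
$$\bar\xi-\bar\zeta(u)\ge\sum_{j\le n}b_j\operatorname*{ave}_i\Big(w_j(V_i)\big[\cos\{\omega_jX_i-\arg\hat m_j(V_i)\}-|\hat\varphi(\omega_j)|\big]\Big).$$
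Given $V_i$ and the first halves, the mean of the cosine is within $|\hat m_j(V_i)-m_j(V_i)|$ of $|\hat m_j(V_i)|$. So the $j$th average converges in probability to $\mathbb E(|m_j|-|\varphi(\omega_j)|)_+^2$. Each average is bounded by $2$, and hence the sum converges in probability to $\Gamma$. Both $\sup_u\mathrm{se}(u)$ and the threshold in (1) tend to zero. $\square$

## S.3 The Lévy Cone

Let $\mathcal A_Q$ be the convex cone of trigonometric polynomials $\chi$ with $\chi^Q(0)=0$ and $\chi^Q\le0$ on $\mathbb R$. The next two lemmas show that a direction is either detected by some element of $\mathcal A_Q$ or produced by hidden shifts.

**Lemma S.3 (duality).** $\ \mathcal C_Q=\{h\in L_0^2(Q):\langle h,\chi\rangle\le0\text{ for all }\chi\in\mathcal A_Q\}.$

*Proof.* Let $h\in\mathcal C_Q$ and $\chi=\sum a_\omega e^{i\omega x}\in\mathcal A_Q$. The function
$$\theta\mapsto\int\chi^Q\,d\mu_\theta=\sum a_\omega\varphi(\omega)e^{\theta\Psi(\omega)}$$
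is nonpositive and vanishes at zero. Its derivative there is $\langle h,\chi\rangle$, which is therefore nonpositive.

Conversely, let $h$ belong to the right side, and put $H(\omega)=\int e^{i\omega x}h\,dQ$. Let $\mathbb D$ be the dyadic rationals. Consider the real vector space of functions $F:\mathbb D\to\mathbb C$ with $F(-\omega)=\overline{F(\omega)}$, under the metrizable topology of pointwise convergence. It contains the convex cone
$$\mathcal K=\big\{\omega\mapsto\lambda\,\varphi(\omega)(\mathbb Ee^{i\omega U}-1):\ \lambda\ge0,\ U\text{ a real random variable}\big\}.$$

We claim that $H$ lies in the closure of $\mathcal K$. Otherwise the Hahn–Banach theorem gives a functional $F\mapsto\sum a_\omega F(\omega)$ that is nonpositive on $\mathcal K$ and positive at $H$. It has finitely many terms, with $a_{-\omega}=\overline{a_\omega}$. Put $\chi=\sum a_\omega e^{i\omega x}$. Taking $U$ constant shows that $\chi-\chi^Q(0)\in\mathcal A_Q$. Its inner product with $h$ is positive, a contradiction.

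Hence there are functions $\Psi_j(\omega)=\lambda_j(\mathbb Ee^{i\omega U_j}-1)$ with $\Psi_j\varphi\to H$ on $\mathbb D$. We have
$$\Psi_j(a+b)-\Psi_j(a)-\Psi_j(b)=\lambda_j\,\mathbb E\big[(e^{iaU_j}-1)(e^{ibU_j}-1)\big],$$
and $\lambda_j\mathbb E|e^{iaU_j}-1|^2\le2|\Psi_j(a)|$. By Cauchy–Schwarz,
$$|\Psi_j(a+b)-\Psi_j(a)-\Psi_j(b)|\le2|\Psi_j(a)|^{1/2}|\Psi_j(b)|^{1/2}.\tag{S.1}$$
In particular, $|\Psi_j(2a)|\le4|\Psi_j(a)|$.

Near zero, $\varphi$ does not vanish and $\Psi_j\to H/\varphi$ on $\mathbb D$. By the doubling bound, $\Psi_j(\omega)$ is bounded in $j$ for each $\omega\in\mathbb D$. A subsequence therefore converges on $\mathbb D$ to a function $\Psi$ satisfying (S.1).

Near zero $\Psi=H/\varphi$, which is continuous and vanishes at zero. The doubling bound makes $\Psi$ bounded on bounded sets, and (S.1) then makes it uniformly continuous on them. So $\Psi$ extends continuously to $\mathbb R$, and $H=\Psi\varphi$ everywhere.

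Each $e^{\theta\Psi_j}$ is a compound Poisson characteristic function. Thus $e^{\theta\Psi}$ is positive definite on $\mathbb D$, and by continuity on $\mathbb R$. By Bochner's theorem, $\Psi$ is a Lévy exponent. $\square$

It follows that $\mathcal C_Q$ is a closed convex cone whose polar in $L_0^2(Q)$ is the closure $\overline{\mathcal A_Q}$. Let $\Pi$ be the projection onto $\overline{\mathcal A_Q}$. The Moreau decomposition for polar cones gives
$$\mathrm{dist}^2(S,\mathcal C_Q)=\|\Pi S\|^2=\langle S,\Pi S\rangle,\qquad \nabla_S\,\mathrm{dist}^2(S,\mathcal C_Q)=2\Pi S.\tag{S.2}$$

**Lemma S.4 (differentiability).** *Let $h\in\mathcal C_Q$, with associated laws $\mu_\theta$. Let $k$ be a trigonometric polynomial with $\int k\,dQ=0$. Then the path $\{(1+\theta k)Q\}*\mu_\theta$ is DQM at $Q$ with score $k+h$.*

*Proof.* First let $k=0$. Put $Q_\theta=Q*\mu_\theta$, and let $U_\theta\sim\mu_\theta$ be independent of $\epsilon\sim Q$. Comparing Fourier transforms gives
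$$Q_\theta-Q=\int_0^\theta(hQ)*\mu_a\,da .$$

For a finite Borel partition $(B_j)$, the functions $p_j(a)=Q_a(B_j)$ are therefore Lipschitz. Almost everywhere, $p_j'(a)=\mathbb E[h(\epsilon)1\{\epsilon+U_a\in B_j\}]$. By Cauchy–Schwarz, $\sum_jp_j'^2/(p_j+\delta)\le\|h\|^2$ for every $\delta>0$. So the curve $(\sqrt{p_j+\delta})_j$ has speed at most $\|h\|/2$.

Let $\delta\to0$. The Hellinger distance is the supremum of its values on finite partitions (Liese and Vajda, 2006). Hence
$$\int\big(\sqrt{dQ_\theta}-\sqrt{dQ}\big)^2\le\theta^2\|h\|^2/4 .$$

Fix a sequence $\theta\downarrow0$, and let $q_\theta,q$ be densities with respect to a common dominating measure. Put $R_\theta=(\sqrt{q_\theta}-\sqrt q)/\theta$, so that $\int R_\theta^2\le\|h\|^2/4$. For a trigonometric polynomial $\chi$,
$$2\int\chi R_\theta\sqrt q+\theta\int\chi R_\theta^2=\theta^{-1}\int\chi\,d(Q_\theta-Q)\longrightarrow\langle\chi,h\rangle .$$
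Trigonometric polynomials are dense in $L^2(Q)$, by uniqueness and continuity of Fourier transforms. It follows that $\int hR_\theta\sqrt q\to\|h\|^2/2$. Consequently
$$\int\big(R_\theta-\tfrac12h\sqrt q\big)^2\le\tfrac14\|h\|^2-\tfrac12\|h\|^2+\tfrac14\|h\|^2+o(1)\to0 .$$

For general $k$, the path equals $(1+\theta k_\theta)Q_\theta$, where $k_\theta(x)=\mathbb E\{k(\epsilon)\mid\epsilon+U_\theta=x\}$ is bounded by $\sup|k|$. By Jensen's inequality,
$$\int(k_\theta-k)^2\,dQ_\theta\le\mathbb E\{k(\epsilon)-k(\epsilon+U_\theta)\}^2\to0 .$$
Thus $k_\theta\sqrt{q_\theta}\to k\sqrt q$ in $L^2$. The uniform expansion $\sqrt{1+\theta k_\theta}=1+\theta k_\theta/2+O(\theta^2)$ finishes the proof. $\square$

## S.4 Proof of Theorem 3

### S.4.1 The upper bound

Choose a bounded function $b(V)$ with $\mathbb E_0b=0$, a centered trigonometric polynomial $k$, and a measurable map $v\mapsto h_v\in\mathcal C_Q$ with finitely many values. Take $k=0$ if $\tau=\infty$. Put $\theta=n^{-1/2}$ and $Q'=(1+\theta k)Q$, which is a probability law for large $n$.

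Define a comparison law as follows. Draw $V$ from $(1+\theta b)$ times its law under $P_0$. Given $V$, draw $U$ from the law $\mu_\theta$ associated with $h_V$. Set $X=f_0(Z)+U+\epsilon$ with independent $\epsilon\sim Q'$. Give the unlabeled noise the law $Q'$, and leave the law of $D_l$ unchanged. By Lemma S.2, a valid test rejects with probability at most $\alpha$ under this law.

Reveal the $D_l$ to the test, which can only increase the attainable power. By Lemma S.4, the labeled comparison path is DQM at $P_0$ with score $b+k+h_V$. The unlabeled path has score $k$.

Apply the local asymptotic normality expansion for DQM paths (van der Vaart, 1998, Lemma 25.14) to both the alternative and the comparison law. By Le Cam's third lemma, the log-likelihood ratio of the former to the latter converges, under the latter, to $\mathcal N(-\Gamma^2/2,\Gamma^2)$. Here
$$\Gamma^2=\mathbb E_0\{\mathbb E_0(\dot\ell\mid V)-b\}^2+\mathbb E_0\|S_V-k-h_V\|^2+\tau\|k\|^2 .$$
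The Neyman–Pearson lemma bounds the limiting power by $\Phi(\Gamma-z_{1-\alpha})$.

The allowed $b$ and $k$ are dense in their mean-zero $L^2$ spaces. The projection of $S_V-k$ onto $\mathcal C_Q$ is a mean-square limit of finitely valued maps into $\mathcal C_Q$. So the infimum of $\Gamma$ is $\Delta_\tau$, which proves (i). $\square$

### S.4.2 The power of NTT

The next lemma shows that, for probes with a strict maximum, the minimization over $u$ has no first-order cost.

**Lemma S.5.** *Assume (A2), $N/n\to\tau\in(0,\infty]$ and $r=o(n^{-1/2})$. Let the labeled data be i.i.d. from a law that may depend on $n$. Fix $J$, $L$ and $\lambda>0$. Consider nonrandom probes $\psi(x;v)=\chi_{j(v)}(x-\hat f(z))$, where $\chi_1,\dots,\chi_J\in\mathcal T_L$, the map $j(\cdot)$ and $\hat f$ may depend on $n$. Take $A=L$ and $A'=L^3$. Suppose that:*

*(a) $\mathbb P\{j(V)=j\}\to\pi_j$, and the coefficients of $\chi_j$ converge to those of a polynomial $\chi_{j,\infty}\in L_0^2(Q)$;*

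*(b) $\chi_j^Q(u)-\chi_j^Q(0)\le-\lambda u^2+o(n^{-1/2})$ uniformly over $|u|\le\pi L$;*

*(c) $\sqrt n\,\mathbb E\{\xi_1-\chi^Q_{j(V_1)}(0)\}\to\mu$ and $\mathbb E\xi_1^2\to\sum_j\pi_j\|\chi_{j,\infty}\|^2$.*

*If $\nu^2:=\sum_j\pi_j\|\chi_{j,\infty}\|^2+\tau^{-1}\|\sum_j\pi_j\chi_{j,\infty}\|^2>0$, then the power of NTT tends to $\Phi(\mu/\nu-z_{1-\alpha})$.*

*Proof.* By (b) and periodicity, $\chi_j^Q(u)-\chi_j^Q(0)\le o(n^{-1/2})$ uniformly on $\mathbb R$. The second derivative of $\chi_j^Q$ is bounded by $L^3$. Evaluating at $u=(\chi_j^Q)'(0)/L^3$ shows that $(\chi_j^Q)'(0)=o(n^{-1/4})$. Hence (b) alone implies
$$\mathbb E|\chi_j^Q(D)-\chi_j^Q(0)|=o(n^{-1/2})\quad\text{whenever }\mathbb ED^2=o(n^{-1/2}).\tag{S.3}$$

*Removing the infimum.* Put $\hat\chi_j(u)=N^{-1}\sum_l\chi_j(e_l+u)$. Only finitely many frequencies occur, so
$$\sup_u|\hat\chi_j'(u)-(\chi_j^Q)'(u)|=O_{\mathbb P}(N^{-1/2}+\sqrt r)=o_{\mathbb P}(n^{-1/4}).$$
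Let $\hat u_i=\hat f(Z_i)$. By periodicity it suffices to consider $u=\hat u+w$ with $|w_i|\le\pi L$. Since $|\chi_j'|\le L^2$, the triangle inequality gives
$$|\mathrm{se}(u)-\mathrm{se}(\hat u)|\le L^2N^{-1/2}\,n^{-1}\sum_i|w_i| .$$
Combining these two bounds with (b), there is $\delta_n=o_{\mathbb P}(n^{-1/4})$ such that, for all such $w$,
$$T(u)-T(\hat u)\ge\frac1n\sum_i(\lambda w_i^2-\delta_n|w_i|)-o(n^{-1/2})\ge-\frac{\delta_n^2}{4\lambda}-o(n^{-1/2}).$$
So $\inf_uT(u)=T(\hat u)+o_{\mathbb P}(n^{-1/2})$.

*The limit at $\hat u$.* Let $\hat\pi_j$ be the fraction of labeled observations with $j(V_i)=j$. Then
$$\bar\xi-\bar\zeta(\hat u)=\frac1n\sum_i\{\xi_i-\chi^Q_{j(V_i)}(0)\}-\sum_j\hat\pi_j\{\hat\chi_j(0)-\chi_j^Q(0)\}.$$
By (S.3), the variables $\sqrt n\{\hat\chi_j(0)-\chi_j^Q(0)\}$ have means tending to zero. They are jointly asymptotically normal with covariances $\tau^{-1}\langle\chi_{j,\infty},\chi_{j',\infty}\rangle$, and they are independent of the labeled data.

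By (a), (c) and the central limit theorem for bounded arrays, $\sqrt n\{\bar\xi-\bar\zeta(\hat u)\}\Rightarrow\mathcal N(\mu,\nu^2)$. Also $n\,\mathrm{se}(\hat u)^2\to\nu^2$ in probability. Finally, $z_*\to z_{1-\alpha}$ and the threshold in (1) is $o(n^{-1/2})$. $\square$

### S.4.3 Attainment

For a square-integrable map $v\mapsto\psi_v\in L^2_0(Q)$, define
$$\mathsf M(\psi)=\mathbb E_0\langle S_V,\psi_V\rangle,\qquad \mathsf V(\psi)=\mathbb E_0\|\psi_V\|^2+\tau^{-1}\|\mathbb E_0\psi_V\|^2 .$$
For $0<\tau<\infty$, the objective in (2) is continuous and strongly convex, so it has a minimizer $k^*$. Put $\psi_V^*=\Pi(S_V-k^*)$. By (S.2), the first-order condition is $\mathbb E_0\psi_V^*=\tau k^*$. Using (S.2) again,
$$\mathsf M(\psi^*)=\mathbb E_0\|\psi_V^*\|^2+\tau\|k^*\|^2=\mathsf V(\psi^*)=\Delta_\tau^2.\tag{S.4}$$
The same holds for $\tau=\infty$ with $k^*=0$.

For $\chi\in\mathcal A_Q$ and a large power of two $L$, put
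$$\chi^{[L]}(x)=\chi(x)+L^{-1}\big\{\mathrm{Re}\big(e^{ix/L}/\varphi(1/L)\big)-1\big\}.$$
Then $\chi^{[L]}\to\chi$ uniformly as $L\to\infty$. For large $L$, it belongs to $\mathcal A_Q\cap\mathcal T_L$, its coefficients have absolute sum at most $L-1$, and
$$(\chi^{[L]})^Q(u)\le L^{-1}\{\cos(u/L)-1\}\le-2L^{-4}u^2\qquad(|u|\le\pi L).\tag{S.5}$$

Since $\psi^*$ takes values in $\overline{\mathcal A_Q}$, it is a mean-square limit of maps $\psi_v=\chi^{[L]}_{j(v)}$ with finitely many values. Use such a map as a probe, with $\hat f=f_0$. Conditions (a) and (b) of Lemma S.5 hold. Condition (c) holds with $\mu=\mathsf M(\psi)$, because the path is DQM and the probe is bounded.

The limiting power is therefore $\Phi(\mathsf M(\psi)/\sqrt{\mathsf V(\psi)}-z_{1-\alpha})$. By (S.4), the ratio can be made arbitrarily close to $\Delta_\tau$. All these tests are valid for every $n$, so a diagonal sequence proves (ii). $\square$

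## S.5 Proof of Theorem 4

*Proof of (i).* Put $G=\{Y-g(Z)\}/\sigma=(c\epsilon+\epsilon_y)/\sigma$. The pair $(\epsilon,G)$ is independent of $Z$. Its density with respect to $Q\otimes\mathrm{Lebesgue}$ is $(x,w)\mapsto\Phi'(w-cx/\sigma)$.

With $c=t\theta$, this path is DQM with score $(t/\sigma)G\epsilon$. This follows from differentiability of the normal location family and dominated convergence, since $\mathbb E\epsilon^2<\infty$.

Apply the construction of Section S.4.1 with $b=0$ and with $h_V$ depending only on $G$. The likelihood ratios then depend only on the pairs $(X_i-f(Z_i),G_i)$ and the unlabeled noise. Their laws do not involve $p$, $f$, $g$ or the law of $Z$. So the bound holds when these change with $n$. Since $\mathcal C_Q$ is a cone, $\Delta_\tau=(t\tilde\sigma/\sigma)\sqrt{\mathcal E_\tau(Q)}$.

*Proof of (ii).* By (3), it suffices to treat $\tau=\infty$. In that case
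$$2\tilde\sigma^2\mathcal E_\infty(Q)=\mathrm{dist}^2(\iota,\mathcal C_Q)+\mathrm{dist}^2(-\iota,\mathcal C_Q).$$
This vanishes exactly when there are Lévy exponents $\Psi_\pm$ with $-i\varphi'=\Psi_+\varphi=-\Psi_-\varphi$. For Gaussian $Q$, take $\Psi_\pm(\omega)=\pm i\tilde\sigma^2\omega$.

Conversely, suppose that such exponents exist. Near zero, $\Psi_+=-\Psi_-$. Both have nonpositive real part, so $|e^{\Psi_+}|=1$ near zero. A characteristic function with this property belongs to a point mass. Hence $\Psi_+(\omega)=ia\omega$ on all of $\mathbb R$, for some real $a$. Then $\varphi'=-a\omega\varphi$, and $Q$ is Gaussian.

*Proof of (iii).* Define $\mathsf M$, $\mathsf V$ and $\psi^*$ as in Section S.4.3, with $S_V=G\iota$ and $G\sim\mathcal N(0,1)$. Write $\Delta^2=\tilde\sigma^2\mathcal E_\tau(Q)>0$. Identify a tuple $\chi=(\chi_j)_{j\le L}$ with the map equal to $\chi_j$ on $\{G\in I_j\}$. Then $\mathsf M(\chi)=L^{-1}\sum_jG_j\langle\iota,\chi_j\rangle$.

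*Step 1: a good candidate.* The partitions are nested and generate the Borel sets. So the conditional expectations of $\psi^*$ given the interval containing $G$ converge to $\psi^*$ in mean square. By convexity they take values in $\overline{\mathcal A_Q}$.

Fix one such approximation, approximate its values by elements of $\mathcal A_Q$, and apply the modification $\chi\mapsto\chi^{[L]}$. In view of (S.4), we obtain, for all large $L$, centered tuples satisfying (S.5) and
$$2\mathsf M-\mathsf V\ge d_L^2,\qquad\text{where }0<d_L\to\Delta .$$
Their components lie in $\mathcal T_L$ and have absolute coefficient sums at most $L-1$.

*Step 2: the empirical program.* Fix such an $L$. Uniformly over $\chi\in\mathcal T_L$ and $u$,
$$\big|\widehat{\mathbb E}\{\chi(e+u)-\chi(e)\}-\{\chi^Q(u)-\chi^Q(0)\}\big|\le\delta_n|u|\le\tfrac12L^{-4}u^2+\tfrac12L^4\delta_n^2,$$
where $\delta_n^2=O_{\mathbb P}(r+N_0^{-1})=o_{\mathbb P}(\eta_n)$. Moreover $\eta_n=o(n^{-1/2})$, and $\widehat{\mathbb E}\chi(e)-\chi^Q(0)=o_{\mathbb P}(1)$ uniformly.

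With probability tending to one, two things follow. The candidate of Step 1 is feasible after subtracting constants of size $o_{\mathbb P}(1)$. Also, every feasible tuple satisfies condition (b) of Lemma S.5 with $\lambda=L^{-4}/2$ and remainder $2\eta_n$.

The objective (5) is a quadratic in finitely many bounded coefficients. It converges uniformly in probability to $2\mathsf M-\mathsf V$.

Take any subsequence, and refine it so that these convergences hold almost surely. Condition on the $N_0$ residuals. By compactness, it suffices to consider further subsequences along which the selected coefficients converge. The limit $\chi_\infty$ is centered and satisfies $2\mathsf M(\chi_\infty)-\mathsf V(\chi_\infty)\ge d_L^2$. Hence $\mathsf V(\chi_\infty)>0$ and
$$\mathsf M(\chi_\infty)\ge\tfrac12\{d_L^2+\mathsf V(\chi_\infty)\}\ge d_L\sqrt{\mathsf V(\chi_\infty)} .$$

*Step 3: the mean.* Put $D_f=f(Z)-\hat f(Z)$ and $D_g=g(Z)-\hat g(Z)$. Both are independent of $(\epsilon,\epsilon_y)$. Let $p_j(a)=\mathbb P(\epsilon_y+a\in\hat\sigma I_j)$. Its first two derivatives are uniformly bounded, with $p_j(0)\to1/L$ and $p_j'(0)\to G_j/(\sigma L)$. We have
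$$\mathbb E\{\xi_1-\chi^Q_{j(V_1)}(0)\}=\sum_j\mathbb E\big[p_j(D_g+c\epsilon)\{\chi_j(\epsilon+D_f)-\chi_j^Q(0)\}\big].$$

Expand $p_j$ about $D_g$. The zeroth-order term is $\sum_j\mathbb E[p_j(D_g)\{\chi_j^Q(D_f)-\chi_j^Q(0)\}]$, which is $o(n^{-1/2})$ by (S.3). By dominated convergence, the first-order term is $c\{\mathsf M(\chi_\infty)/\sigma+o(1)\}$. The remainder is $O(c^2)$.

Bounded convergence gives $\pi_j=1/L$ and the second-moment condition in (c). By Lemma S.5 and Step 2, the limiting conditional power is at least $\Phi(td_L/\sigma-z_{1-\alpha})$. Fatou's lemma gives the same lower bound unconditionally. Let $L\to\infty$. Since $N_0=o(N)$, part (i) supplies the matching upper bound. $\square$

## S.6 Proofs of the Propositions

*Proof of Proposition 1(a).* By scaling, take the density $e^{-|x|}/2$. Then $\tilde\sigma^2=2$ and $\varphi(\omega)=1/(1+\omega^2)$. Let $h_+(x)=x1\{x>0\}-1\{x<0\}$ and $h_-(x)=h_+(-x)$. Direct integration gives
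$$\int e^{i\omega x}h_+\,dQ=\Big(\frac1{1-i\omega}-1+\frac{i\omega}2\Big)\varphi(\omega),\qquad \int e^{i\omega x}\,\mathrm{sign}(x)\,dQ=i\omega\,\varphi(\omega).$$
The first multiplier is the exponent of a compound Poisson process with drift. So $h_+$, $h_-$ and $\pm\,\mathrm{sign}$ all belong to $\mathcal C_Q$.

Put $\chi^*=\iota-h_+=(1+x)1\{x<0\}$. Then $\|\chi^*\|^2=\langle\iota,\chi^*\rangle=1/2$. We show that $\chi^*$ is in the polar of $\mathcal C_Q$.

Let $W$ be standard exponential and put $\chi_K(x)=\{\mathbb E(W\wedge K)-|x|\wedge K\}1\{x<0\}$. Given $\epsilon+u<0$, the variable $|\epsilon+u|$ has density proportional to $e^{-|y+u|}$ on $y>0$. Its ratio to $e^{-y}$ is nondecreasing, and is constant when $u=0$. Hence $\chi_K^Q\le0=\chi_K^Q(0)$. Since $\chi_K$ is bounded, Lemma S.4 gives, for every $h\in\mathcal C_Q$,
$$\langle h,\chi_K\rangle=\lim_{\theta\downarrow0}\theta^{-1}\int\chi_K^Q\,d\mu_\theta\le0 .$$
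Letting $K\to\infty$ gives $\langle h,\chi^*\rangle\le0$. Thus $\mathrm{dist}^2(\iota,\mathcal C_Q)=1/2$. By symmetry the same holds for $-\iota$, so $\mathcal E_\infty=1/4$.

For $\tau=0$, take $k=-a(h_++h_-)$ with $a>0$. Since $\iota=h_+-h_--\mathrm{sign}$,
$$G\iota-k=(a+G)h_++(a-G)h_--G\,\mathrm{sign}\in\mathcal C_Q\qquad\text{when }|G|\le a .$$
Therefore $\mathcal E_0\le\mathbb E(|G|-a)_+^2$, which tends to zero as $a\to\infty$.

*Proof of Proposition 1(b).* If $I(Q)<\infty$, let $\rho=-q'/q$ be the location score and let $\mathcal L$ be its span. Otherwise let $\mathcal L=\{0\}$. In the first case $\int e^{i\omega x}\rho\,dQ=i\omega\varphi(\omega)$, so $\mathcal L\subset\mathcal C_Q$ and $\langle\iota,\rho\rangle=1$. In both cases $\mathrm{dist}^2(\iota,\mathcal L)=\tilde\sigma^2-1/I(Q)$. Taking $k=0$ gives the inequality.

Now let $Q$ be symmetric, with extreme support points $\pm b$, and let $h\in\mathcal C_Q$. By Lemma S.4, $Q*\mu_\theta$ puts mass $o(\theta^2)$ outside $[-b,b]$.

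If the Lévy measure of $\Psi$ were nonzero, there would be $\delta>0$ with $\liminf_{\theta\downarrow0}\mu_\theta(|u|>\delta)/\theta>0$ (Sato, 1999, Corollary 8.9). Since $Q$ charges every neighborhood of $b$ and of $-b$, the mass outside $[-b,b]$ would then be at least of order $\theta$. So the Lévy measure vanishes, and $\Psi(\omega)=ia\omega-v\omega^2/2$ by the Lévy–Khintchine formula.

Since $\varphi$ is real, the odd part $h_o$ of $h$ satisfies $\int e^{i\omega x}h_o\,dQ=ia\omega\varphi(\omega)$. If $a=0$, then $h_o=0$. Otherwise the distributional derivative of $Q$ is the finite measure $-h_oQ/a$. Then $Q$ has an absolutely continuous density, $I(Q)<\infty$, and $h_o=a\rho$. In either case $h_o\in\mathcal L$. Taking odd parts, every $k$ satisfies
$$\mathbb E\,\mathrm{dist}^2(G\iota-k,\mathcal C_Q)\ge\mathbb E\,\mathrm{dist}^2(G\iota-k_o,\mathcal L)\ge\mathrm{dist}^2(\iota,\mathcal L).$$

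*Proof of Proposition 1(c).* Given $V$, $X$ is normal with some mean $U(V)$ and with variance $v_c=\tilde\sigma^2\sigma^2/(\sigma^2+c^2\tilde\sigma^2)$. As $c\to0$, $\tilde\sigma^2-v_c\asymp c^2$.

Replacing $v_c$ by $\tilde\sigma^2$ gives a law covered by Lemma S.2. Its Kullback–Leibler divergence from the alternative is $O(c^4)$ per observation. Pinsker's inequality proves the first claim.

For the second, use $\psi(x;v)=\cos\{x-U(v)\}$. Then $\mathbb E\xi_1=e^{-v_c/2}$, while
$$\sup_u\bar\zeta(u)\le\Big|N^{-1}\sum_l\exp(ie_l)\Big|\le e^{-\tilde\sigma^2/2}+O_{\mathbb P}(N^{-1/2}).$$
The gap is of order $c^2\gg n^{-1/2}$, and all other terms in (1) are $O_{\mathbb P}(n^{-1/2})$. $\square$

*Proof of Proposition 2.* Let $\Lambda=\varphi'/\varphi$ on an interval $(-\omega_0,\omega_0)$ where $\varphi\ne0$. Consider the central differences of $\Lambda$ of order $2d$, with step $a$ and center $b$, where $|b|+d|a|<\omega_0$.

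If they all vanished, the continuous function $\Lambda$ would be a polynomial, as one sees by mollifying and letting $a\to0$. Then $\varphi$ would be the exponential of a polynomial near zero. A characteristic function that agrees near zero with an entire function agrees with it everywhere. By Marcinkiewicz's theorem, the polynomial would then have degree at most two (Lukacs, 1970, Sections 7.1 and 7.3). This is excluded because $Q$ is not Gaussian. By continuity, some difference with dyadic $a$ and $b$ is nonzero.

Write
$$F(u)=-(1-\cos au)^d\{1+\cos(bu+\vartheta)\}=\sum_\omega F_\omega e^{i\omega u},\qquad \chi(x)=\sum_\omega\frac{F_\omega e^{i\omega x}}{\varphi(\omega)} .$$
Then $\chi^Q=F$, and $-C\min(1,u^{2d})\le F(u)\le0$ for a constant $C$. Moreover $\langle\iota,\chi\rangle=-i\sum F_\omega\Lambda(\omega)$. As a function of $\vartheta$, this has the form $c_0+\mathrm{Re}(c_1e^{i\vartheta})$, where $c_1$ is a nonzero multiple of the chosen difference. Fix $\vartheta$ so that $\langle\iota,\chi\rangle\ne0$, and let $\varsigma$ be its sign.

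Use the probe $\psi(x;y,z)=1\{\varsigma(y-\hat g(z))>0\}\,\chi(x-\hat f(z))$. With $D_f$ and $D_g$ as in Section S.5, the same expansion gives
$$\mathbb E\xi_1=\mathbb E\big[\Phi(\varsigma D_g/\sigma)F(D_f)\big]+\frac c\sigma\Big\{|\langle\iota,\chi\rangle|\,\mathbb E\Phi'(D_g/\sigma)+o(1)\Big\}.$$
The first term is $O(n^{-1/2})$. Since $D_g$ is bounded in probability, the second is eventually at least a positive multiple of $c$.

For every $w$, $\mathbb E\chi(e_l+w)=\mathbb EF(w+D_l)\le0$. The polynomial $\chi$ has finitely many frequencies, so $\sup_u\bar\zeta(u)\le O_{\mathbb P}(N^{-1/2})$. The remaining terms in (1) are $O_{\mathbb P}(n^{-1/2})$. As $\sqrt n\,c\to\infty$, the power tends to one. $\square$
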